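# A direct proof of the local sensitivity theorem for regular network equilibrium arc flows

Claude

*Autonomous unpublished manuscript*

## Abstract

A short proof is given of the theorem of Cho, Smith and Friesz that fixed-demand equilibrium arc flows are continuously differentiable in cost and demand parameters, together with their formula for the derivative. The hypotheses are theirs: local existence and strict monotonicity, continuously differentiable data, a positive definite cost Jacobian, and an unperturbed equilibrium that uses every minimum-cost path. Near such an equilibrium, Wardrop's conditions are shown to be linear equations in the arc flows, demands and arc costs. One application of the Implicit Function Theorem then completes the proof, with no selection of paths, no restricted equilibrium problem and no prior continuity result. The continuity and reduction theorems of the same authors are also recovered under their original hypotheses, and a small example is worked.

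## 1. Introduction

The classical sensitivity theory of nonlinear programs (Fiacco, 1983) and variational inequalities (Tobin, 1986) starts from a locally unique solution, and the path flows of a traffic equilibrium are seldom unique. Tobin and Friesz (1988) met this difficulty by passing to a restricted problem with few paths (on the scope of their method, see Josefsson and Patriksson, 2007, and Chung et al., 2014). Cho et al. (2000) eliminated the path variables instead. For smooth, locally strictly monotone costs with a positive definite Jacobian, and an equilibrium that uses all minimum-cost paths, their Differentiation Theorem gives the derivative of the arc flows in terms of arc variables alone. Its proof rests on a continuity theorem, a reduction theorem, six lemmas and the multiplier theorem for an auxiliary linear program.

Later treatments follow two lines. One specializes the theory of variational inequalities over polyhedra, which also covers degenerate equilibria but needs correspondingly more machinery (Qiu and Magnanti, 1989; Patriksson and Rockafellar, 2003; Lu, 2008). The other, which is the simplest known to us, is that of Yang and Bell (2007); for recent accounts see Pan et al. (2025) and Tian et al. (2026). It selects a maximal linearly independent set of minimum-cost paths, freezes the flows on the others, and differentiates the restricted system. One must then return from the selected paths to the whole network, and further work is needed to reach the arc-variable formula of Cho et al. For separable costs, related arguments on a fixed set of active paths appear in Cominetti et al. (2023) and Wang et al. (2026).

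Our objective is to prove the Differentiation Theorem without any intermediate equilibrium problem. The key observation concerns the incidence matrix of the minimum-cost paths. Feasibility on these paths says that flows and demands lie in its column space, and equality of their costs is a statement about its left null space. If all of these paths are used, the remaining equilibrium conditions are strict inequalities, which survive small perturbations. Hence we may solve the equations first and conclude afterwards that the solution is the equilibrium. All minimum-cost paths are treated at once, the multipliers are simply coordinates in the left null space, and continuity becomes a conclusion instead of a prerequisite. The complete proof consists of Lemma 2.1, Lemma 3.1 with the linear algebra preceding it, and the few lines following Theorem 4.1. The only nontrivial result cited is the Implicit Function Theorem.

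The equations that we solve, and the minimum-distance path flow that we use, are those of Cho et al. Solving first and checking strict inequalities afterwards is a classical device (see Fiacco, 1983). Lemma 3.1 is an elementary, nondegenerate instance of the reduction principle for polyhedral variational inequalities that goes back to Robinson (see Dontchev and Rockafellar, 2009, Lemma 2E.4), although that principle is not invoked. What is offered here is the shorter argument obtained by combining these ideas. Our three theorems carry the same numbers as in Cho et al.

## 2. Network equilibria

Let a network have $\alpha$ arcs and $\omega$ origin–destination pairs. Each pair $w$ has a finite nonempty set of paths $P_w$, and $P$ is the disjoint union of these sets. Write $\Delta$ for the arc–path incidence matrix, with columns $\Delta_p$, and $\Lambda$ for the pair–path incidence matrix. A path-flow vector $h\ge 0$ is said to *carry* $(f,T)$ if $\Delta h=f$ and $\Lambda h=T$, and to *use* the path $p$ if $h_p>0$. For demands $T\in R^\omega_{++}$, the *feasible arc-flow set* is

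$$\Omega(T)=\{f:\ \text{some } h\ge 0 \text{ carries } (f,T)\}. \tag{1}$$

Given a vector of arc costs $y\in R^\alpha$, the cost of path $p$ is $\Delta_p^\top y$. A path $p\in P_w$ is *$y$-cheapest* if no path in $P_w$ costs less. We call $(f,T,y)$ a *Wardrop triple* if $f$ minimizes $y^\top g$ over $g\in\Omega(T)$. The name is justified by the following standard fact (see Dafermos, 1980).

**Lemma 2.1.** *Let $h$ carry $(f,T)$. Then $(f,T,y)$ is a Wardrop triple iff $h$ uses only $y$-cheapest paths.*

**Proof.** If $\pi_w$ is the least path cost in $P_w$, then

$$y^\top f=\pi^\top T+\sum_w\sum_{p\in P_w}h_p\,(\Delta_p^\top y-\pi_w).$$

The double sum is nonnegative, and it vanishes exactly when only cheapest paths are used. Since the demands $T$ can be routed in that way, the minimum over $\Omega(T)$ is $\pi^\top T$, and the assertion follows. □

For a cost function $c$ and a set $S\subseteq R^\alpha_+$, put

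$$\mathrm{VI}[c,S]=\{f\in S:\ c(f)^\top(g-f)\ge 0 \text{ for all } g\in S\}. \tag{2}$$

The *equilibrium arc flows* are the elements of $\mathrm{VI}[c,\Omega(T)]$, that is, the vectors $f$ for which $(f,T,c(f))$ is a Wardrop triple.

## 3. Regular perturbation systems

Let $D\subseteq R^k$ be a compact set containing an open ball about $0$ (a *0-neighborhood*), and let $F\subseteq R^\alpha$ be open. Let $c:R^\alpha_+\times D\to R^\alpha_+$ and $T:D\to R^\omega_{++}$ be continuous, and abbreviate $\Omega(T(\varepsilon))$ to $\Omega(\varepsilon)$. The definitions and conditions below are those of Cho et al. (2000).

**Definition 3.1.** The collection $(D,F,T,c)$ is a *perturbation system* if it satisfies:

**C** (*Local uniqueness*). For each $\varepsilon\in D$, the set $\mathrm{VI}[c(\cdot,\varepsilon),\Omega(\varepsilon)]\cap cl(F)$ consists of a single point $f(\varepsilon)$, and this point lies in $F$.

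**Definition 3.2.** The collection $(D,F,T,c)$ is a *locally regular* system if it satisfies:

**C1** (*Local strict monotonicity*). For all $\varepsilon$ in some 0-neighborhood, $[c(f,\varepsilon)-c(g,\varepsilon)]^\top(f-g)>0$ for all distinct $f,g\in\Omega(\varepsilon)\cap cl(F)$.

**C2** (*Local positivity*). The pair $(f(0),T(0))$ is carried by a path flow that uses every $c(f(0),0)$-cheapest path.

**C3** (*Local existence*). For each $\varepsilon\in D$, the set $\mathrm{VI}[c(\cdot,\varepsilon),\Omega(\varepsilon)]$ meets $F$.

If $f$ and $g$ both lie in $\mathrm{VI}[c(\cdot,\varepsilon),S]$, adding their two inequalities gives $[c(f,\varepsilon)-c(g,\varepsilon)]^\top(f-g)\le 0$. Hence C1 implies that for small $\varepsilon$ and every $S\subseteq\Omega(\varepsilon)$,

$$\mathrm{VI}[c(\cdot,\varepsilon),S]\cap cl(F)\ \text{ has at most one point.} \tag{3}$$

Together with C3, this gives condition C once $D$ is replaced by a small closed ball. In particular, the vector $f(0)$ in C2 is well defined.

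### 3.1. The conservation conditions

Fix a locally regular system, and put $f_0=f(0)$, $T_0=T(0)$ and $y_0=c(f_0,0)$. Let $P^0$ be the set of $y_0$-cheapest paths, and let $\Delta^0$ and $\Lambda^0$ consist of the corresponding columns of $\Delta$ and $\Lambda$. Vectors indexed by $P^0$ are extended by zero to the other paths. By C2 and Lemma 2.1 there is a strictly positive vector $h_0$, indexed by $P^0$, with

$$Eh_0=\begin{bmatrix}f_0\\T_0\end{bmatrix},\qquad\text{where}\quad E=\begin{bmatrix}\Delta^0\\ \Lambda^0\end{bmatrix}.$$

Now let $[M,\ R]$ be any matrix whose rows form a basis of the left null space of $E$, where $M$ has $\alpha$ columns. Since the column space is the orthogonal complement of the left null space,

$$Mf+RT=0\iff (f,T)\in\operatorname{range}E. \tag{4}$$

Next, the paths in each $P^0\cap P_w$ have a common cost $\pi_w$ exactly when $y^\top\Delta^0-\pi^\top\Lambda^0=0$. This says that $(y,-\pi)$ lies in the left null space, so that it equals $(M^\top\mu,R^\top\mu)$ for some $\mu$. Thus

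$$y\in\operatorname{range}M^\top\iff \Delta_p^\top y\ \text{ is constant on each } P^0\cap P_w. \tag{5}$$

The matrix $M^\top$ is injective. Indeed, if $M^\top\mu=0$, then the common costs $\pi=-R^\top\mu$ all vanish, and the independence of the rows of $[M,\ R]$ forces $\mu=0$.

Finally, with $E^+$ denoting the Moore–Penrose inverse, define

$$\hat h(f,T)=h_0+E^+\begin{bmatrix}f-f_0\\T-T_0\end{bmatrix}. \tag{6}$$

Whenever Eq. (4) holds, $\hat h(f,T)$ is the solution of $Eh=(f,T)$ nearest to $h_0$.

**Remark 3.1.** The matrices of Cho et al. are one admissible choice. They split the rows of $\Delta^0$ into $\Delta^0_1$ and $\Delta^0_2$, so that the rows of $\Delta_1^0$ and $\Lambda^0$ form a row basis $E_1$ of $E$. They then take

$$[N_1,\ N_2]=E_1^\top(E_1E_1^\top)^{-1},\qquad M=[\Delta_2^0N_1,\ -I],\qquad R=\Delta_2^0N_2.$$

Since $[N_1,N_2]E_1$ is the orthogonal projector onto the row space of $E$, we have $\Delta_2^0[N_1,N_2]E_1=\Delta_2^0$, which is the equation $[M,\ R]E=0$. The block $-I$ makes the rows independent, and there are $\alpha+\omega-\operatorname{rank}E$ of them, so they form a basis. Moreover, when Eq. (4) holds, the systems $E_1h=(f_1,T)$ and $Eh=(f,T)$ have the same solutions. Hence $\hat h$ agrees there with their minimum-distance path flow. This remark serves only to match notation.

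### 3.2. Local linearity of the equilibrium conditions

Let $U$ be the set of triples $(f,T,y)\in R^\alpha\times R^\omega_{++}\times R^\alpha$ such that

(a) $\hat h(f,T)$ is strictly positive, and

(b) no path outside $P^0$ is $y$-cheapest.

These are finitely many strict inequalities between continuous functions, and they hold at $(f_0,T_0,y_0)$. Hence $U$ is an open set containing that point.

**Lemma 3.1** [Local linearity]. *A triple $(f,T,y)\in U$ is a Wardrop triple iff*

$$Mf+RT=0\quad\text{and}\quad y=M^\top\mu\ \text{ for some }\mu. \tag{7}$$

**Proof.** By Lemma 2.1 and (b), a Wardrop triple in $U$ is carried by paths in $P^0$, and so satisfies $Mf+RT=0$ by Eq. (4). We may therefore assume this equation throughout.

By (a), the vector $\hat h(f,T)$ then carries $(f,T)$ and uses exactly the paths in $P^0$. By Lemma 2.1, the triple is a Wardrop triple iff all of these paths are $y$-cheapest. By (b), this happens iff their costs are constant on each $P^0\cap P_w$, which by Eq. (5) means that $y\in\operatorname{range}M^\top$. □

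### 3.3. Continuity and reduction

The two results of this subsection need no differentiability. They are not used in Section 4, and are included so that all three theorems of Cho et al. are covered. The first follows from the usual compactness argument.

**Theorem 3.1** [Continuity]. *In every perturbation system, the function $f:D\to F$ is continuous.*

**Proof.** Let $\varepsilon_n\to\varepsilon$ in $D$, and let $h^n$ carry $(f(\varepsilon_n),T(\varepsilon_n))$. The sequence $h^n$ is bounded because the demands are. By Lemma 2.1,

$$h^n_p\,(\Delta_p-\Delta_q)^\top c(\Delta h^n,\varepsilon_n)\le 0\quad\text{for all } w \text{ and all } p,q\in P_w.$$

Every cluster point $h$ satisfies the same inequalities at $\varepsilon$, and carries $(\Delta h,T(\varepsilon))$. Thus $\Delta h$ is an equilibrium in $cl(F)$, and equals $f(\varepsilon)$ by condition C. It follows that $f(\varepsilon_n)=\Delta h^n\to f(\varepsilon)$. □

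For a locally regular system, the *reduced feasible arc-flow set* is

$$\Omega_\varepsilon(h_0)=\{f\in R^\alpha_+:\ Mf+RT(\varepsilon)=0,\ \ \hat h(f,T(\varepsilon))\ge 0\}.$$

**Theorem 3.2** [Reduction]. *For every locally regular system and every $h_0$ as in Section 3.1, there is a 0-neighborhood on which*

$$\mathrm{VI}[c(\cdot,\varepsilon),\Omega_\varepsilon(h_0)]\cap F=\{f(\varepsilon)\}.$$

**Proof.** For $f\in\Omega_\varepsilon(h_0)$, the pair $(f,T(\varepsilon))$ is carried by $\hat h(f,T(\varepsilon))$, so $\Omega_\varepsilon(h_0)\subseteq\Omega(\varepsilon)$. By Theorem 3.1, the Wardrop triple $(f(\varepsilon),T(\varepsilon),c(f(\varepsilon),\varepsilon))$ lies in $U$ for small $\varepsilon$. Then (a) and Lemma 3.1 give $f(\varepsilon)\in\Omega_\varepsilon(h_0)$. Hence $f(\varepsilon)$ solves the variational inequality on this smaller set, and by Eq. (3) it is the only solution in $F$. □

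## 4. Local sensitivity of the arc flows

### 4.1. Smooth systems

Following Cho et al., we state the smoothness hypotheses for a network in which every arc is used at $\varepsilon=0$. Remark 4.1 shows that this loses nothing.

**Definition 4.1.** A locally regular system with $f_0\in R^\alpha_{++}$ is *locally smooth* if $c$ is continuously differentiable near $(f_0,0)$, $T$ is continuously differentiable near $0$, and the following condition holds:

**C4** (*Local positive definiteness*). The matrix $C=\nabla_fc(f_0,0)$, which need not be symmetric, satisfies $u^\top Cu>0$ for all $u\ne0$.

We use the Implicit Function Theorem in the following form (Rudin, 1976, Theorem 9.28). Suppose that $G(z,\varepsilon)$ is continuously differentiable near a zero $(z_0,0)$, at which $\nabla_zG$ is square and nonsingular. Then the zeros of $G$ near $(z_0,0)$ form the graph of a continuously differentiable function $z(\varepsilon)$ on a neighborhood of $0$, and $\nabla z(0)=-(\nabla_zG)^{-1}\nabla_\varepsilon G$, with both Jacobians evaluated at $(z_0,0)$.

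### 4.2. The differentiation theorem

**Theorem 4.1** [Differentiation]. *For every locally smooth system there is a 0-neighborhood $B_0$ with the following properties. For each $\varepsilon\in B_0$ there is a unique multiplier $\mu(\varepsilon)$ with $c(f(\varepsilon),\varepsilon)=M^\top\mu(\varepsilon)$. The functions $f$ and $\mu$ are continuously differentiable on $B_0$, and*

$$\begin{bmatrix}\nabla f(0)\\ \nabla\mu(0)\end{bmatrix}=\begin{bmatrix}C&-M^\top\\ M&0\end{bmatrix}^{-1}\begin{bmatrix}-\nabla_\varepsilon c(f_0,0)\\ -R\,\nabla T(0)\end{bmatrix}. \tag{8}$$

**Proof.** Consider the following equations in the unknowns $(g,\mu)$:

$$c(g,\varepsilon)-M^\top\mu=0,\qquad Mg+RT(\varepsilon)=0. \tag{9}$$

By Lemma 3.1 they have a solution $(f_0,\mu_0)$ at $\varepsilon=0$. Their Jacobian there is the square matrix in Eq. (8), and it is nonsingular. For if $Cu=M^\top\nu$ and $Mu=0$, then $u^\top Cu=(Mu)^\top\nu=0$, so $u=0$ by C4, and then $\nu=0$ because $M^\top$ is injective. The Implicit Function Theorem therefore gives a continuously differentiable solution $(g(\varepsilon),\mu(\varepsilon))$ through $(f_0,\mu_0)$, whose derivative at $0$ is the right side of Eq. (8).

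For small $\varepsilon$, the point $g(\varepsilon)$ lies in $F$ and the triple $(g(\varepsilon),T(\varepsilon),c(g(\varepsilon),\varepsilon))$ lies in $U$. By Eq. (9) and Lemma 3.1, $g(\varepsilon)$ is an equilibrium, so $g(\varepsilon)=f(\varepsilon)$ by Eq. (3). The multiplier is unique because $M^\top$ is injective. □

With the choice of $M$ and $R$ in Remark 3.1, Eq. (8) is Eq. (67) of Cho et al.

**Remark 4.1** (Unused arcs). Suppose that some components of $f_0$ vanish. By C2 they correspond exactly to the zero rows of $\Delta^0$. Let bars denote restriction to the other arcs, and let $[\bar M,\ \bar R]$ be defined as in Section 3.1 from $E$ with these rows deleted. A basis of the left null space of $E$ is obtained by adjoining one unit vector for each unused arc. Hence Eq. (7) says that $f$ vanishes on the unused arcs, that $\bar M\bar f+\bar RT=0$, and that $\bar y\in\operatorname{range}\bar M^\top$.

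Now impose smoothness and C4 only on $\bar c$, with the unused arcs held at zero flow. Run the proof above with $\bar c$, $\bar M$ and $\bar R$, extending $g(\varepsilon)$ by zeros. The costs of the unused arcs enter only through membership in $U$, for which continuity suffices. Thus these arcs remain unused for small $\varepsilon$, and Theorem 4.1 holds on the others.

**Remark 4.2** (Role of the hypotheses). Conditions C1 and C3 serve only to single out $f(\varepsilon)$. Suppose merely that $f_0\in R^\alpha_{++}$ is an equilibrium at $\varepsilon=0$ satisfying C2, that $c$ and $T$ are smooth as above, and that $u^\top Cu>0$ for all nonzero $u$ with $Mu=0$. The same proof produces a continuously differentiable branch of equilibria satisfying Eq. (8). This branch is locally unique. Indeed, by Lemma 3.1, any equilibrium $g$ near $f_0$ for small $\varepsilon$ solves Eq. (9) with $\mu=(MM^\top)^{-1}Mc(g,\varepsilon)$, which is near $\mu_0$.

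## 5. Numerical example

We take the network of Cho et al., which consists of three pairs of parallel arcs in series and has one origin–destination pair and eight paths. We retain two of their parameters, setting $T(\varepsilon)=10+\varepsilon_2$ and

$$c(f,\varepsilon)=\big(4+(1+\varepsilon_1)f_1^4,\ \ 20+5f_2^4,\ \ 1+30f_3^4,\ \ 30+f_4^4,\ \ 10+3f_5^4,\ \ 10+3f_6^4\big).$$

For small $\varepsilon$ these costs are separable, continuous and strictly increasing, so C1 and C3 hold with $F=R^6$. The unperturbed equilibrium is $f_0=(6,4,3,7,5,5)$, at which all eight paths are cheapest. Assigning the flow $f_{0a}f_{0b}f_{0d}/100$ to the path with arcs $a,b,d$ verifies C2. Condition C4 holds because

$$C=\operatorname{diag}(864,\ 1280,\ 3240,\ 1372,\ 1500,\ 1500).$$

The $7\times8$ matrix $E$ has rank 4, and a basis of its left null space is given by the three relations

$$f_1+f_2=T,\qquad f_3+f_4=T,\qquad f_5+f_6=T.$$

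For this basis, $\mu_i$ is the common cost of the $i$th pair of arcs, and Eq. (8) separates into three small systems. They give

$$\nabla f_1(0)=\frac{(-1296,\ 1280)}{2144},\qquad \nabla f_3(0)=\frac{(0,\ 1372)}{4612},\qquad \nabla f_5(0)=\Big(0,\ \frac12\Big),$$

and the other derivatives follow from the three relations. At $\varepsilon=(0.2,\,2)$ the linear estimate of $f_1$ is $7.07313$, against an equilibrium value of $7.06303$. Both numbers agree with Table 6 of Cho et al.

One correction should be noted. The expanded form of the derivative printed as their Eq. (72), which is not part of the theorem, has $M^\top(MM^\top)^{-1}$ in its demand term. Solving Eq. (8) gives $C^{-1}M^\top(MC^{-1}M^\top)^{-1}$ instead. In this example the printed form would divide additional demand equally between arcs 1 and 2, whereas the true share of arc 1 is $1280/2144\approx0.597$. Their theorem and the estimate just quoted are unaffected.
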